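# The limits of noise-tolerant fair classification with group-aware predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair classifier can be learnt from noisy sensitive features by rescaling the fairness tolerance (Lamy et al., 2019). That guarantee covers only classifiers that never read the sensitive feature. Often, however, the feature is noisy in the training set but is known exactly, and used, when decisions are made. How much does the noise then cost? We determine the minimax rate over VC classes, up to a logarithmic factor. Suppose the class contains a classifier that is both fair and perfectly accurate. Without noise, the rate is $1/n$. With noise, we show that it is $n^{-2/3}$, and that every combination of in-processing and post-processing is limited to $n^{-1/2}$. The optimal rate is attained by a decision list, which can be learnt without estimating the noise rates. We also give the rate when the best fair classifier makes errors, and characterise the classes that escape the $n^{-2/3}$ lower bound.

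## 1 Introduction

Fairness-aware classification seeks accurate predictors that treat the groups defined by a sensitive feature alike. The recorded value of this feature is often unreliable. Lamy, Zhong, Menon and Verma (2019) showed that a broad family of noise processes merely multiplies the usual disparity measures by a constant. One may therefore train any fair classifier on the noisy data, after shrinking its tolerance.

Their argument requires the classifier to be *blind*, i.e., not to take the sensitive feature as input. Awasthi et al. (2020) allow such *group-aware* classifiers, but only for one post-processing method. Lamy et al. close by proposing a synthesis of the two approaches. Two scenarios, adapted from theirs, call for one:

1. A hospital releases records with a sensitive diagnosis randomised for privacy. A model trained on the release is used by doctors, who know each patient's true diagnosis.
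2. Some survey respondents conceal their group. A model trained on the survey runs privately on a user's own device, where there is no reason to conceal it.

Only one input bit is corrupted here, so one might expect the noise to cost a constant factor in sample size. This is what happens, up to logarithms, when the *label* is randomly flipped. We show that it instead changes the exponent of the learning rate.

Let $d$ be the VC dimension, $n$ the sample size, and $\gamma$ one minus the sum of the two flip rates. Our contributions are:

**(C1)** The synthesis is possible, through an exact scaling identity for group-aware classifiers (Lemma 1). But no combination of in- and post-processing beats the rate $\sqrt{d/n}/\gamma$, even if the class contains a perfect, exactly fair classifier (Theorem 2).

**(C2)** In that case, the optimal rate over all learners is, up to a logarithm,
$$\frac{d}{\gamma^2n}+\Big(\frac{d}{\gamma n}\Big)^{2/3}.$$
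We give matching bounds for every value of the optimal error (Theorems 3 and 4). When that error is zero, upper bounds on the noise rates suffice (Theorem 5).

**(C3)** Every VC class either admits the rate $1/n$ or has rate $n^{-2/3}$, up to logarithms, according to a combinatorial condition (Theorem 6). Linear classifiers are of the second kind.

We review earlier work in §2 and fix notation in §3. The results are stated in §4 and applied to the two scenarios in §5. Proofs are in the appendix.

## 2 Related work

### 2.1 Fair machine learning

In-processing methods minimise error over a class subject to a fairness constraint, and may return a mixture of classifiers (Agarwal et al., 2018). Post-processing methods adjust a classifier's output separately for each group (Hardt et al., 2016).

Following Lamy et al., Wang et al. (2020) and Celis et al. (2021) treat further noise models and constraints. Mozannar et al. (2020) prove guarantees of order $n^{-1/2}$ for locally private attributes. Their predictor may read the privatised attribute, but not the true one. Awasthi et al. (2020) study our setting of noisy training and clean deployment, and give distribution-level conditions under which post-processing still reduces bias. We know of no earlier minimax rate for this setting.

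### 2.2 Noise-tolerant classification

Under random label noise, a perfect classifier can be learnt at rate $d/(\gamma^2n)$ up to a logarithm (Massart and Nédélec, 2006). Training on noisy inputs and testing on clean ones is the attribute noise model (Shackelford and Volper, 1988; Goldman and Sloan, 1995; Bshouty et al., 2003). That literature mainly asks which Boolean classes remain polynomially learnable.

We borrow three ideas. Our unbiased loss estimate follows Natarajan et al. (2013). Our greedy covering step is in the spirit of the Rejectron algorithm of Goldwasser et al. (2020). Our combinatorial parameter is a variant of the star number of Hanneke and Yang (2015). That predicting outside the class can improve rates is also known in other problems, such as classification with abstention (Bousquet and Zhivotovskiy, 2021).

## 3 Background and notation

### 3.1 Group-aware classification

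Let $D$ be a distribution over triplets $(X,A,Y)\in\mathcal X\times\{0,1\}\times\{0,1\}$ of instance, sensitive feature and target. A classifier is a map $g:\mathcal X\times\{0,1\}\to[0,1]$, giving the probability of predicting 1. Its error is
$$L_D(g)=\mathbb E\,|g(X,A)-Y|.$$

Let $\mathcal F$ be a class of $\{0,1\}$-valued classifiers with VC dimension at most $d$, where $d\ge1$. We take $\mathcal F$ countable to avoid measurability issues. We say $f\in\mathcal F$ is *blind at $x$* if $f(x,0)=f(x,1)$, and write $B_f$ for the set of such $x$.

### 3.2 Fairness-aware classification

Let $\Lambda_D$ be either of the disparities of demographic parity and equality of opportunity:
$$\Lambda^{\rm DP}_D(g)=\big|\mathbb E[g\mid A=1]-\mathbb E[g\mid A=0]\big|,$$
$$\Lambda^{\rm EO}_D(g)=\big|\mathbb E[g\mid A=1,Y=1]-\mathbb E[g\mid A=0,Y=1]\big|.$$
Given a tolerance $\tau\ge0$, let $f^*$ minimise $L_D$ over $\mathcal F$ subject to $\Lambda_D\le\tau$. The *regret* of $g$ is
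$$\mathrm{Reg}_D(g)=\max\{L_D(g)-L_D(f^*),\ \Lambda_D(g)-\tau,\ 0\}.$$

Fix $p\in(0,1/8]$. Let $\mathcal D(\mathcal F,\eta)$ contain the distributions for which $f^*$ exists, $L_D(f^*)\le\eta$, and $\mathbb P(A=a,Y=1)\ge p$ for both $a$.

### 3.3 Sensitive attribute noise

The learner sees $n$ independent copies of $(X,\tilde A,Y)$. Given $A$, the bit $\tilde A$ is independent of $(X,Y)$, with
$$\rho^+=\mathbb P(\tilde A=0\mid A=1),\qquad \rho^-=\mathbb P(\tilde A=1\mid A=0),\qquad \gamma=1-\rho^+-\rho^->0.$$
The rates are known unless stated otherwise.

This class-conditional noise covers both case studies of Lamy et al. It is an instance of their mutually contaminated (MC) model. In that model, the laws $D_a$ and $\tilde D_a$ of $(X,Y)$ given $A=a$ and $\tilde A=a$ satisfy
$$\tilde D_1=(1-\alpha)D_1+\alpha D_0,\qquad \tilde D_0=\beta D_1+(1-\beta)D_0,\qquad \alpha+\beta<1. \tag{1}$$

The minimax regret is
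$$R_n(\mathcal F,\eta)=\inf_{\text{learners}}\ \sup_{D\in\mathcal D(\mathcal F,\eta)}\mathbb E\,\mathrm{Reg}_D(g),$$
where $g$ is the learner's output. For a confidence parameter $\delta\in(0,1]$, we write
$$\kappa=\frac{d}{\gamma^2n},\qquad \lambda=d\log(5n)+\log(4/\delta),\qquad \varphi=\frac\lambda n.$$

The lower bounds in Theorems 2 and 3 assume that some noise is present: one flip rate lies in $[\rho_0,1-\rho_0]$ for a fixed $\rho_0>0$. Unless stated otherwise, constants $c>0$ depend only on $\rho_0$, and constants $C$ only on $p$.

## 4 Group-aware fairness under sensitive attribute noise

### 4.1 A scaling identity and its limits

For a blind classifier, noise multiplies $\Lambda^{\rm DP}$ by $1-\alpha-\beta$. This fails for group-aware classifiers: $f(x,a)=a$ has disparity 1 with or without noise. The identity can be restored by adding *more* noise, with $\alpha$ and $\beta$ exchanged.

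Let $\pi_a=\mathbb P(A=a)$ and $q_a=\mathbb P(\tilde A=a)$. Obtain $A'$ by flipping $\tilde A$ with probability $\beta$ if $\tilde A=1$, and with probability $\alpha$ if $\tilde A=0$. Put $r=\pm\pi_{A'}q_{1-\tilde A}$, with the plus sign if $A'=\tilde A$. Obtain $Y'$ by flipping $Y$ with probability $(1-r)/2$. Let $D'$ be the distribution with instance $(X,A')$, sensitive feature $\tilde A$ and target $Y'$.

**Lemma 1.** *Under (1), every classifier $f$, evaluated at $(X,A')$ under $D'$, satisfies*
$$\Lambda^{\rm DP}_{D'}(f)=(1-\alpha-\beta)\,\Lambda^{\rm DP}_D(f),$$
$$L_{D'}(f)-\tfrac12=q_0q_1(1-\alpha-\beta)\big(L_D(f)-\tfrac12\big).$$

Thus, solving the problem on $D'$ with tolerance $(1-\alpha-\beta)\tau$ solves the clean problem. The reduction of Lamy et al. extends with the same scale factor.

Call a learner *derived* if it always outputs a mixture of classifiers $\psi(f(x,a),a)$, where $f\in\mathcal F$ and $\psi:\{0,1\}^2\to\{0,1\}$. Such a learner may transform the data arbitrarily, call an in-processing method for $\mathcal F$ any number of times, and post-process the results as in Hardt et al.

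**Theorem 2.** *(a) For every $\mathcal F$, some learner with outputs in $\mathcal F$ has regret at most $C\sqrt\varphi/\gamma$ with probability at least $1-\delta$.*

*(b) For every $d$, there is a class of VC dimension $d$ such that, for every $n$, every derived learner has*
$$\mathbb E\,L_D(g)\ge c\min\{1,\sqrt\kappa\}$$
*for some $D\in\mathcal D(\mathcal F,0)$ with $\Lambda_D^{\rm DP}(f^*)=\Lambda_D^{\rm EO}(f^*)=0$.*

In contrast, suppose $\eta=0$ and either the attribute is clean or the class is blind. Then any classifier in $\mathcal F$ consistent with the sample has regret $O(\varphi)$.

### 4.2 Noise rate and sample complexity

Our main result gives the best rate available to any learner.

**Theorem 3.** *For all $n,d\ge1$, $\eta\in[0,1]$, $\tau\ge0$ and either fairness constraint, let*
$$r_n=\min\Big\{1,\ \sqrt\kappa,\ \kappa+\kappa^{1/3}\big(\eta+d/n\big)^{1/3}\Big\}.$$
*Then*
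$$c\,r_n\ \le\ \sup_{\mathrm{VC}(\mathcal F)\le d}R_n(\mathcal F,\eta)\ \le\ C\log(2n)\,r_n.$$
*The lower bound holds for the excess error alone, with $f^*$ exactly fair in both senses.*

For fixed $d$ and noise rates, there are three regimes:

| Optimal error | Rate, up to a logarithm |
|---|---|
| $\eta\le1/n$ | $n^{-2/3}$ |
| $1/n\le\eta\le n^{-1/2}$ | $(\eta/n)^{1/3}$ |
| $\eta\ge n^{-1/2}$ | $n^{-1/2}$ |

Informally, the exponent arises as follows. Take $N$ equally likely instances, each populated mostly by positives from group 0. One unknown instance also contains positives from group 1, of mass $v$. Each other instance contains negatives from group 1, of mass about $1/n$, which the sample usually misses.

The noise hides the special instance as long as $v\lesssim1/(\gamma\sqrt{Nn})$. Rejecting group 1 at all unresolved instances then costs $v$, and accepting it costs about $N/n$. The two costs balance at $(\gamma n)^{-2/3}$.

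### 4.3 Algorithmic implications

Let $\hat a_i=(\tilde a_i-\rho^-)/\gamma$. Given the clean sample, $\hat a_i$ has mean $a_i$. Hence
$$\hat e_i(f)=\hat a_i\,|f(x_i,1)-y_i|+(1-\hat a_i)\,|f(x_i,0)-y_i|$$
is an unbiased estimate of the clean loss on example $i$.

Comparing two classifiers with this estimate is easy where both are blind, since the noise plays no role there. It is also easy where neither is blind, since they then either coincide or are opposites. The difficulty lies where exactly one is blind. Algorithm 1 first removes most such instances.

> **Algorithm 1.** Decision list for fair classification given noisy $A$.
>
> **Input:** sample $(x_i,\tilde a_i,y_i)_{i\le n}$, class $\mathcal F$, noise rates, error bound $\eta$, confidence $\delta$.
>
> 1. Set $\ell=2\eta n+\lambda$ and $K=\lceil(\varphi/\gamma^2)^{1/3}(\eta+\varphi)^{-2/3}\rceil$.
> 2. Let $V$ contain the $f\in\mathcal F$ with $f(x_i,0)=f(x_i,1)\ne y_i$ for at most $\ell$ indices $i$. If $V$ is empty, return any classifier.
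> 3. Set $U=\{1,\dots,n\}$. While some $f\in V$ is blind at $x_i$ for more than $n/K$ indices $i\in U$, append $f$ to a list and delete those indices from $U$.
> 4. Let $h$ minimise $\sum_{i\in U}\hat e_i(f)$ over $V$.
> 5. **Return** the classifier $g$ that, at $(x,a)$, follows the first list member that is blind at $x$, and follows $h$ if there is none.

**Theorem 4.** *For $D\in\mathcal D(\mathcal F,\eta)$, with probability at least $1-3\delta$, Algorithm 1 satisfies*
$$L_D(g)\le C\bigg(\eta+\frac{\varphi}{\gamma^2}+\Big(\frac{\varphi(\eta+\varphi)}{\gamma^2}\Big)^{1/3}\bigg),\qquad \Lambda_D(g)\le\tau+\frac{L_D(g)+\eta}{p}.$$
*The first bound holds with an absolute constant whenever some $f\in\mathcal F$ has error at most $\eta$.*

The method of Lamy et al. begins by estimating the noise rates, which in general are not identifiable. When $\eta=0$, we can do without them.

**Theorem 5.** *Let $\eta=0$. Suppose the learner knows only bounds $\rho^\pm\le\bar\rho^\pm$, with $\gamma_0=1-\bar\rho^+-\bar\rho^->0$. After a change to step 4, Theorem 4 holds with $\gamma_0$ in place of $\gamma$.*

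### 4.4 Which classes pay for the noise?

A *blind star* of size $N$ consists of instances $x_1,\dots,x_N$, bits $o_1,\dots,o_N$ and classifiers $f_1,\dots,f_N\in\mathcal F$ such that
$$f_j\text{ is blind at }x_j,\qquad f_j(x_i,a)=a\oplus o_i\quad\text{for all }i\ne j\text{ and both }a.$$
Let $s(\mathcal F)$ be the supremum of the sizes of blind stars.

Let $E_n(\mathcal F)$ be the minimax expected error over all $D$ for which some $f\in\mathcal F$ has zero error. Such an $f$ automatically equalises opportunity.

**Theorem 6.** *Fix a VC class $\mathcal F$ and noise rates $\rho^+,\rho^->0$. With constants depending on these:*

- *if $s(\mathcal F)<\infty$, then $E_n(\mathcal F)=O(\log^3n/n)$;*
- *if $s(\mathcal F)=\infty$, then $E_n(\mathcal F)$ is $\Omega(n^{-2/3})$ and $O((\log n/n)^{2/3})$.*

For example, consider group-specific thresholds on a fixed score, $f(x,a)=\mathbb 1[x\ge t_a]$. The set where $f$ is not blind is an interval, so $s(\mathcal F)\le2$.

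Now consider linear classifiers $\mathbb 1[\langle w,x\rangle\ge t_a]$ with $x\in\mathbb R^2$. Place $x_1,\dots,x_N$ on a circle. Choose $f_j$ to accept group 0 at all of them, and group 1 only at $x_j$. This is a blind star, so $s(\mathcal F)=\infty$.

## 5 Case studies

### 5.1 Case study: privacy preservation

Lamy et al. obtain $\epsilon$-differential privacy by randomised response, with $\rho^\pm=1/(1+e^\epsilon)$. For $\epsilon\le1$, this gives $\gamma\asymp\epsilon$.

**Corollary 7.** *Let $\epsilon\le1$ and $\eta=0$, and let $\xi$ be below a small constant. Up to logarithmic factors, the worst-case sample size for expected regret $\xi$ is*
$$\frac{d}{\epsilon^2\xi}+\frac{d}{\epsilon\,\xi^{3/2}},$$
*while derived learners need $\Omega(d/(\epsilon^2\xi^2))$ examples. Both lower bounds hold for every mechanism that randomises each record's attribute independently with $\epsilon$-differential privacy.*

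### 5.2 Case study: PU learning

In the censoring model of positive and unlabelled (PU) learning, only one group misreports, so $\rho^+=0<\rho^-$. Theorems 2 and 3 need only one nonzero flip rate, so the exponents $1/2$ and $2/3$ persist. The censoring rate is usually unknown. By Theorem 5, any bound $\bar\rho^-<1$ on it suffices to attain the exponent $2/3$ when $\eta=0$.

## 6 Conclusion and future work

Rescaling the fairness tolerance extends to classifiers that read the sensitive feature. However, when the class contains a very accurate fair classifier, every method of this kind is polynomially suboptimal in the worst case, and no method recovers the noise-free rate.

Our bounds leave a logarithmic gap, and Algorithm 1 is not computationally efficient in general. It would also be interesting to adapt to an unknown $\eta$, and to treat categorical sensitive features.

## Appendix A: Proofs of results in the main body

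We use three standard facts (Boucheron et al., 2005, §§3 and 5; Tsybakov, 2009, §2.4).

**(F1)** A class of VC dimension $d$ has at most $(m+1)^d$ patterns on $m$ points.

**(F2)** Consider a class of events with at most $\Pi$ patterns on any $2n$ points, and put $\omega=(\log\Pi+\log(4/\delta))/n$. Write $P_n$ for the empirical measure. Each of the following holds for all events $E$ in the class with probability at least $1-\delta$:
$$P(E)\le2P_n(E)+4\omega,\qquad |P(E)-P_n(E)|\le C\sqrt\omega.$$

**(F3)** Let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Then $H^2\le\chi^2$ and $\mathrm{TV}(P^n,Q^n)\le\sqrt{nH^2}$. So if $H^2\le1/(4n)$, any statistics $w,w'\ge0$ with $w+w'\ge1$ satisfy
$$\mathbb E_{P^n}w+\mathbb E_{Q^n}w'\ge\tfrac12.$$

### A.1 Proof of Lemma 1

By (1),
$$(1-\beta)\tilde D_1-\alpha\tilde D_0=(1-\alpha-\beta)D_1,\qquad (1-\alpha)\tilde D_0-\beta\tilde D_1=(1-\alpha-\beta)D_0. \tag{2}$$
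Write $f_a=f(\cdot,a)$, and $Qh$ for $\mathbb E_Qh$. The signed disparity under $D'$ is
$$(1-\beta)\tilde D_1f_1+\beta\tilde D_1f_0-\alpha\tilde D_0f_1-(1-\alpha)\tilde D_0f_0.$$
By (2), this equals $(1-\alpha-\beta)(D_1f_1-D_0f_0)$.

Next let $h_a(x,y)=|f(x,a)-y|-\frac12$. Flipping the label with probability $(1-r)/2$ multiplies the mean of $h_a$ by $r$. Therefore
$$L_{D'}(f)-\tfrac12=q_0q_1\Big(\pi_1\big[(1-\beta)\tilde D_1-\alpha\tilde D_0\big]h_1+\pi_0\big[(1-\alpha)\tilde D_0-\beta\tilde D_1\big]h_0\Big).$$
Applying (2) finishes the proof. ∎

### A.2 A family of hard distributions

By symmetry between the groups, assume $\rho:=\rho^-\in[\rho_0,1-\rho_0]$. Put $\sigma^2=\rho(1-\rho)/\gamma^2$ and $k=\sigma^2d/n$, so that $k\ge c\kappa$.

Let $\mathcal X=([d]\times\mathbb N)\cup\{z_0,z_1\}$. For $J\in\mathbb N^d$, define
$$f_J((b,j),0)=1,\qquad f_J((b,j),1)=\mathbb 1[j=J_b],\qquad f_J(z_y,a)=y.$$
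These classifiers form a class $\mathcal F_d$ of VC dimension $d$. We call $\{b\}\times\mathbb N$ block $b$.

Take an integer $N\ge2$, put $m=1/(8Nd)$, and take $u,u',v$ with
$$0\le u'\le u\le m,\qquad u-u'\le\frac1{16n},\qquad 2u'\le v\le m,\qquad v^2\le\frac{\sigma^2m}{16n}=\frac{k}{128Nd^2}. \tag{3}$$
For $J\in[N]^d$, let $D_J$ place the following masses at each $(b,j)\in[d]\times[N]$:

| | $A=0,\ Y=1$ | $A=1,\ Y=1$ | $A=1,\ Y=0$ |
|---|---|---|---|
| $j\ne J_b$ | $m$ | $0$ | $u$ |
| $j=J_b$ | $m-v$ | $v$ | $u'$ |

These masses sum to at most $1/4$. For each $a,y$, add enough mass at $(z_y,a,y)$ to make $\mathbb P(A=a,f_J(X,A)=y)=1/4$. The added masses do not depend on $J$.

By construction, $f_J$ satisfies demographic parity. It accepts every positive, so it also satisfies equality of opportunity. Since $v\ge u'$, it is Bayes optimal, with error $du'\le1/8$. Hence $D_J\in\mathcal D(\mathcal F_d,du')$, with $f^*=f_J$.

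**Lemma 8.** *If $J$ and $J'$ differ in one coordinate, the laws of $(X,\tilde A,Y)$ under $D_J$ and $D_{J'}$ satisfy $H^2\le1/(4n)$.*

*Proof.* The laws differ at two instances. At each, the part with $Y=0$ contributes $(\sqrt u-\sqrt{u'})^2\le u-u'\le1/(16n)$.

The part with $Y=1$ has mass $m$ under both laws. On it, $\tilde A$ has mean $\rho$ under one law and $\rho+\gamma v/m$ under the other. Its contribution is thus at most
$$m\,\frac{(\gamma v/m)^2}{\rho(1-\rho)}=\frac{v^2}{\sigma^2m}\le\frac1{16n}.$$
The four contributions sum to at most $1/(4n)$. ∎

Below, $g$ is the learner's output, $g_{b,j}=g((b,j),1)$, and $J$ is uniform on $[N]^d$.

### A.3 Proof of Theorem 2

**(a)** Put $\hat A^{(1)}=(\tilde A-\rho^-)/\gamma$ and $\hat A^{(0)}=1-\hat A^{(1)}$. Then
$$\mathbb E\big[\hat A^{(a)}\mathbb 1[Y=y]f(X,a)\big]=\mathbb P(f(X,A)=1,A=a,Y=y).$$
The integrand is a combination of the two indicators of $\{f(X,a)=1,Y=y,\tilde A=\tilde a\}$, with coefficients bounded by $1/\gamma$. By (F1) and (F2), sample means estimate all these probabilities, and all $\mathbb P(A=a,Y=y)$, to within $C\sqrt\varphi/\gamma$, uniformly over $\mathcal F$.

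We may assume this error is at most $p/4$, since otherwise the claim is trivial. The plug-in estimates $\hat L,\hat\Lambda$ are then uniformly within some $\varepsilon=C\sqrt\varphi/\gamma$ of $L_D,\Lambda_D$. Minimise $\hat L$ subject to $\hat\Lambda\le\tau+\varepsilon$. Since $f^*$ is feasible, the minimiser has regret at most $2\varepsilon$.

**(b)** Take $N=2$, $u=u'=0$ and $v=\min\{1,\sqrt k\}/(16d)$. These satisfy (3). Write $g_0=g(z_0,1)$.

For $f\in\mathcal F_d$, the function $f(\cdot,1)$ vanishes at $z_0$ and at one or both of $(b,1),(b,2)$. Any derived output therefore satisfies $g_{b,1}+g_{b,2}\le1+g_0$. So the statistics $w_{b,j}=1-g_{b,j}+g_0$ are nonnegative, and $w_{b,1}+w_{b,2}\ge1$.

The triplet $(z_0,1,0)$ has mass $1/4\ge dv$, whence
$$L_{D_J}(g)\ge\frac{g_0}4+v\sum_b(1-g_{b,J_b})\ge v\sum_bw_{b,J_b}.$$
Condition on the coordinates of $J$ other than $b$. Lemma 8 and (F3) give $\mathbb E\,w_{b,J_b}\ge1/4$. The average error is thus at least $dv/4=\min\{1,\sqrt k\}/64$. ∎

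### A.4 Proof of Theorem 3

**A lower bound of $\min\{1,k\}/16$.** For $s\in\{0,1\}^d$ and $j\in\{0,1\}$, let $f_s((b,j),a)=a\oplus j\oplus s_b$ and $f_s(z_y,a)=y$. This class has $2^d$ members, so its VC dimension is at most $d$.

Give each block mass $M=\min\{1,k\}/(4d)$, with $(j,A)$ uniform and $Y=f_s(X,A)$. Split the remaining mass equally among the four triplets $(z_y,a,y)$. Then $(A,Y)$ is uniform, and $f_s$ is perfect and exactly fair.

Changing $s_b$ preserves the law of $(X,Y)$, and flips the value of $A$ given $(X,Y)$ in block $b$. So the observed laws satisfy $H^2\le M/\sigma^2\le1/(4n)$. The errors of any $g$ on block $b$ under the two values of $s_b$ sum to $M$. By (F3), the average error over uniform $s$ is at least $dM/4$, as claimed.

**The cube-root lower bound.** Put
$$\eta'=\eta+\frac d{16n},\qquad \varepsilon=\min\{\sqrt k,\ (k\eta')^{1/3}\}.$$
We have $c\,r_n\le\min\{1,k+\varepsilon\}$. If $\varepsilon\le k$, the previous bound suffices. So assume $k<\varepsilon$, and use the family of §A.2 with
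$$N=\Big\lceil\frac{2k}{\varepsilon^2}\Big\rceil,\qquad v=\frac{\varepsilon}{24d},\qquad u=\frac vN,\qquad u'=\max\Big\{0,\ u-\frac1{16n}\Big\}.$$
Since $\varepsilon^2\le k$, we have $2\le N\le3k/\varepsilon^2$. We check the requirements:

- $v\le m$, because $\varepsilon N\le3k/\varepsilon\le3$.
- $v^2\le k/(128Nd^2)$, because $N\varepsilon^2\le3k$ and $3/576<1/128$.
- The rest of (3) follows from $u\le v/2$ and the definition of $u'$.
- $du'\le\eta$, because $du\le\varepsilon^3/(48k)\le\eta'$.

The excess error satisfies
$$L_{D_J}(g)-L_{D_J}(f_J)\ge\sum_b\Big[(v-u')(1-g_{b,J_b})+u\sum_{j\in[N]\setminus\{J_b\}}g_{b,j}\Big].$$
Fix $b$ and the other coordinates of $J$, and let $\mathbb E_j$ denote expectation when $J_b=j$. We have $v-u'\ge(N-1)u$. So the average of the $b$th term over $J_b$ is at least
$$\frac uN\sum_j\sum_{j'\ne j}\big(\mathbb E_j[1-g_{b,j}]+\mathbb E_{j'}[g_{b,j}]\big)\ge\frac{(N-1)u}2\ge\frac v4,$$
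by Lemma 8 and (F3). Summing over $b$, the average excess error is at least $\varepsilon/96$.

**The upper bound.** Take $\delta=1/n$, so that $\varphi\le Cd\log(2n)/n$. Regret never exceeds 1, so the failure events add at most $3/n\le3r_n$ to its expectation. Theorem 2(a) gives the bound $C\log(2n)\sqrt\kappa$.

If $\eta>\sqrt\kappa$, then $r_n=\min\{1,\sqrt\kappa\}$ and we are done. Otherwise $\eta\le(\kappa\eta)^{1/3}$, and Theorem 4 gives $C\log(2n)$ times the third term in $r_n$. ∎

### A.5 Proof of Theorem 4

For an index set $U$, let $e(f)=\sum_{i\in U}|f(x_i,a_i)-y_i|$ count the clean errors of $f$ on $U$.

**Lemma 9.** *Fix the clean sample, a set $U$, a family $V\subseteq\mathcal F$ and $f^*\in V$. Suppose each $f\in V$ is blind at $x_i$ for at most $t$ indices $i\in U$. With probability at least $1-\delta$ over the noise, any minimiser $h$ of $\sum_{i\in U}\hat e_i$ over $V$ satisfies*
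$$e(h)\le3e(f^*)+\frac{4\sqrt{\lambda t}}\gamma+\frac{2\lambda}{\gamma^2}.$$

*Proof.* Let $c_i(f)=|f(x_i,1)-y_i|-|f(x_i,0)-y_i|\in\{-1,0,1\}$. Then
$$\sum_{i\in U}\hat e_i(f)=e(f)+\sum_{i\in U}(\hat a_i-a_i)\,c_i(f).$$
The variables $\hat a_i-a_i$ are independent and centred, and each ranges over an interval of length $1/\gamma$.

Let $M(f)$ count the $i\in U$ with $c_i(f)\ne c_i(f^*)$. Apply Hoeffding's inequality, with a union bound over at most $(2n+1)^d$ patterns. With probability at least $1-\delta$, all $f\in V$ satisfy
$$\sum_{i\in U}(\hat a_i-a_i)\big(c_i(f^*)-c_i(f)\big)\le\frac{\sqrt{2\lambda M(f)}}\gamma.$$

If $c_i(f)\neq c_i(f^*)$ and neither classifier is blind at $x_i$, they are opposites there, so one of them errs. Hence $M(f)\le2t+e(f)+e(f^*)$. By minimality of $h$,
$$e(h)\le e(f^*)+\frac{\sqrt{2\lambda M(h)}}\gamma\le e(f^*)+\frac{2\sqrt{\lambda t}}\gamma+\frac{e(h)+e(f^*)}2+\frac\lambda{\gamma^2}.$$
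Rearranging gives the claim. ∎

We now prove the theorem. Let $Z$ count the errors of $f^*$ on the whole clean sample. Since $\mathbb E\exp(Z)\le\exp(2\eta n)$, we have $Z\le\ell$ with probability at least $1-\delta$. In that case $f^*\in V$.

Steps 2 and 3 do not read the noisy attributes, so Lemma 9 applies with $t=n/K$. The list has at most $K-1$ members. Each errs on at most $\ell$ of the indices it deletes, by the definition of $V$. So the number of errors of $g$ on the clean sample is at most
$$(K+2)\ell+\frac{4\sqrt{\lambda n/K}}\gamma+\frac{2\lambda}{\gamma^2}.$$

Consider all lists of length below $K$, allowing a separate default member of $\mathcal F$ for each group. By (F1), these classifiers have at most $K(4n+1)^{d(K+1)}\le(5n)^{3dK}$ patterns on $2n$ clean examples. By (F2), with probability at least $1-\delta$, $L_D(g)$ is at most twice its clean empirical error plus $12K\varphi$. Therefore
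$$L_D(g)\le C\Big(K(\eta+\varphi)+\frac{\sqrt{\varphi/K}}\gamma+\frac\varphi{\gamma^2}\Big).$$
Substituting $K$ proves the first bound. This argument used only $L_D(f^*)\le\eta$.

For the second bound, the two conditioning events in $\Lambda_D$ are disjoint and have mass at least $p$. Hence
$$\Lambda_D(g)-\Lambda_D(f^*)\le\frac{\mathbb E|g-f^*|}{p}\le\frac{L_D(g)+\eta}{p}.\qquad∎$$

### A.6 Proof of Theorem 5

Run steps 1–3 with $\gamma_0$ in place of $\gamma$. Condition on the clean sample, and put $t=n/K$. Write $r_1=\rho^-$ and $r_0=\rho^+$, with known bounds $\bar r_1,\bar r_0$. For $f\in V$, define
$$S_a(f)=\{i\in U:f(x_i,a)\ne y_i\},\qquad T_a(f,r)=\sum_{i\in S_a(f)}\big(\mathbb 1[\tilde a_i=a]-r\big).$$
Let $e_a(f)$ count the $i\in S_a(f)$ with $a_i=a$. These are the errors of $f$ on group $a$ within $U$. Then $e_a(f^*)=0$, and
$$\mathbb E\,T_a(f,r)=\gamma e_a(f)+(r_a-r)|S_a(f)|.$$

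**The new step 4.** Call $(f,r_0',r_1')\in V\times[0,\bar r_0]\times[0,\bar r_1]$ *plausible* if, for both $a$ and all $f'\in V$,
$$T_a(f,r_a')\le\sqrt{\lambda|S_a(f)|},\qquad T_a(f,r_a')-T_a(f',r_a')\le\sqrt{\lambda|S_a(f)\triangle S_a(f')|}.$$
For each $a$, choose a plausible triple with the smallest $r_a'$, and set $h(\cdot,a)=f(\cdot,a)$. If there is no plausible triple, choose $h\in\mathcal F$ arbitrarily.

**Analysis.** The deviation of each left-hand side from its mean does not depend on $r_a'$. By Hoeffding's inequality and (F1), all these deviations are bounded in absolute value by the right-hand sides, except with probability $4(5n)^{2d}e^{-2\lambda}\le\delta$. Assume they are. Then $(f^*,r_0,r_1)$ is plausible.

Take any plausible triple. Write $e_a=e_a(f)$, $\theta_a=r_a-r_a'$ and $M=2t+e_0+e_1$. As in Lemma 9, $|S_a(f)\triangle S_a(f^*)|\le M$. Plausibility with $f'=f^*$ gives
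$$\gamma e_a+\theta_a|S_a(f)|\le2\sqrt{\lambda|S_a(f)|}, \tag{4}$$
$$\gamma e_a+\theta_a\big(|S_a(f)|-|S_a(f^*)|\big)\le2\sqrt{\lambda M}. \tag{5}$$

*Case $\theta_a\ge0$.* We claim that
$$\gamma e_a\le4\sqrt{\lambda M}. \tag{6}$$
If $|S_a(f)|\le M$, this follows from (4). Otherwise (4) gives $\theta_aM\le2\sqrt{\lambda M}$, and (6) follows from (5).

*Case $\theta_a<0$.* Take $i\in S_a(f)\setminus S_a(f^*)$ with $a_i\ne a$. Then $f^*(x_i,a)=y_i=f^*(x_i,a_i)$, so $f^*$ is blind at $x_i$. Thus $|S_a(f)|-|S_a(f^*)|\le e_a+t$, and (5) yields
$$(\gamma-|\theta_a|)\,e_a\le|\theta_a|\,t+2\sqrt{\lambda M}.$$
Here $\gamma-|\theta_a|=1-r_{1-a}-r_a'\ge\gamma_0$, and in particular $|\theta_a|\le\gamma$.

In both cases, $\gamma_0e_a\le\gamma t+4\sqrt{\lambda M}$. Summing over $a$ gives $M\le4\gamma t/\gamma_0+8\sqrt{\lambda M}/\gamma_0$, and hence
$$M\le\frac{8\gamma t}{\gamma_0}+\frac{64\lambda}{\gamma_0^2}.$$

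The triple chosen for group $a$ has $r_a'\le r_a$, so (6) applies to it. Since $\gamma\ge\gamma_0$,
$$e_a(h)\le\frac{12\sqrt{\lambda t}}{\gamma_0}+\frac{32\lambda}{\gamma_0^2}.$$
This replaces Lemma 9. The rest of §A.5 is unchanged. ∎

### A.7 Proof of Theorem 6

Constants here may depend on $\mathcal F$ and the noise rates.

**Infinite $s(\mathcal F)$.** The upper bound follows from Theorem 4. For the lower bound, let $\sigma^2$ be the smaller of the two values $\rho^\pm(1-\rho^\pm)/\gamma^2$. Take $N,m,u,v$ as in the cube-root bound of §A.4, with $d=1$ and $\eta=0$. For large $n$, we have $u'=0$ and $k<\varepsilon\asymp n^{-2/3}$.

Take a blind star of size $N+1$. Let $y_j$ be the value of $f_j$ at $x_j$, and put $a_j=y_j\oplus o_j$. For $J\in[N]$, define a distribution as follows:

- For $j\in[N]\setminus\{J\}$, put mass $m$ on $(x_j,a_j,y_j)$ and mass $u$ on $(x_j,1-a_j,1-y_j)$.
- Put mass $m-v$ on $(x_J,a_J,y_J)$ and mass $v$ on $(x_J,1-a_J,y_J)$.
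- Put the remaining mass on $(x_{N+1},0,o_{N+1})$.

Then $f_J$ has zero error. On $x_1,\dots,x_N$, this is the table of §A.2 with groups and labels renamed at each instance. Lemma 8 and the computation in §A.4 therefore apply, with $g_{1,j}$ the probability of predicting $y_j$ at $(x_j,1-a_j)$. They give $E_n(\mathcal F)\ge\varepsilon/96$.

**Finite $s=s(\mathcal F)$: one phase.** Put $\zeta=1/(16(s+1)^2)$. Let $f^*$ have zero error, and let $\mu$ be the law of $X$. Suppose we have $2m$ noisy examples, where $C_1\log n\le m\le n$ for a large constant $C_1$. We construct a set $G\subseteq\mathcal X$ and a classifier $g$ such that, with probability $1-O(n^{-2})$,
$$\mu(G)\ge\zeta/2,\qquad \mathbb P(X\in G,\ g(X,A)\ne Y)=O(\log n/m). \tag{7}$$

Use the first $m$ examples to form the empirical measure $\hat\mu$ and the estimate $\hat L=\frac1m\sum_i\hat e_i$. Let $V$ contain the $f$ for which none of these examples has $f(x_i,0)=f(x_i,1)\ne y_i$. By (F1) and (F2), with probability $1-O(n^{-2})$:

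- $\hat\mu(B_f)$ and $\hat L(f)$ are within $\zeta/2$ of $\mu(B_f)$ and $L_D(f)$, for all $f\in\mathcal F$;
- $\mathbb P(X\in B_f,\ f(X,A)\ne Y)=O(\log n/m)$, for all $f\in V$.

If some $f\in V$ has $\hat\mu(B_f)\ge\zeta$, then $G=B_f$ and $g=f$ satisfy (7).

Otherwise, let $W=\{f\in V:\hat L(f)\le\zeta\}$, which contains $f^*$. Every $f\in W$ has $\mu(B_f)\le2\zeta$ and $L_D(f)\le2\zeta$. Let $Z_f$ be the set of $x\notin B_{f^*}$ with $f(x,\cdot)\ne f^*(x,\cdot)$. At such an $x$, either $f$ is blind or it errs for both groups. So $\mu(Z_f)\le4\zeta$.

Let $B=\bigcup_{f\in W}B_f$. We claim that $\mu(B\setminus B_{f^*})\le1/4$. If not, draw $x_1,\dots,x_{s+1}$ independently from $\mu$ conditioned on $B\setminus B_{f^*}$. Let $f_j$ be the first member of $W$, in a fixed enumeration, that is blind at $x_j$. For $i\ne j$, we have $\mathbb P(x_i\in Z_{f_j})\le16\zeta$. Since $16\zeta s(s+1)<1$, some draw avoids all these events. For that draw, $f_j(x_i,\cdot)=f^*(x_i,\cdot)$ whenever $i\neq j$, and $f^*$ is blind at no $x_i$. This is a blind star of size $s+1$, a contradiction.

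Hence $G=\mathcal X\setminus B$ has mass at least $3/4-2\zeta\ge1/2$. No member of $W$ is blind anywhere on $G$. Apply Lemma 9 to the second $m$ examples, with $U$ the indices falling in $G$, the family $W$, $t=0$ and $\delta=n^{-2}$. It yields a $g\in W$ with $O(\log n)$ clean errors on $U$. Then (F2) gives (7).

**Finite $s$: iteration.** Split the sample into $T=\lceil(2/\zeta)\log n\rceil$ equal batches. Maintain an uncovered region $Q$, initially $\mathcal X$. In each round, let $M$ count the examples of a fresh batch that fall in $Q$. By (F2), with probability $1-O(n^{-2})$,
$$\mu(Q)=O\big((M+\log n)\,T/n\big).$$

If $\lfloor M/2\rfloor<C_1\log n$, stop. In this case $\mu(Q)=O(T\log n/n)$.

Otherwise, run one phase on $D$ conditioned on $X\in Q$, with $m=\lfloor M/2\rfloor$. Conditioning preserves both the noise model and the zero error of $f^*$. Predict with $g$ on $G\cap Q$, and remove that set from $Q$. By (7), this adds error $\mu(Q)\cdot O(\log n/m)=O(T\log n/n)$, and multiplies $\mu(Q)$ by at most $1-\zeta/2$.

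If all $T$ rounds are completed, then $\mu(Q)\le1/n$. Predict arbitrarily on the final $Q$. The total error is $O(T^2\log n/n)=O(\log^3n/n)$, and the total failure probability is $O(T/n^2)$. ∎

### A.8 Proof of Corollary 7

For $\epsilon\le1$, randomised response has $\rho^\pm=\rho\in[1/4,1/2]$ and $\gamma=\tanh(\epsilon/2)$. If $\eta=0$ and $\kappa\le1$, then $r_n\asymp\kappa+(d/(\gamma n))^{2/3}$. The sample sizes follow from Theorems 2 and 3.

The extension to other mechanisms uses the known universality of randomised response (Kairouz et al., 2015). Fix $(x,y)$, and let $Q_0,Q_1$ be the mechanism's output laws for the two values of $A$. Privacy implies that
$$K_a=\frac{(1-\rho)Q_a-\rho Q_{1-a}}{1-2\rho}$$
is a probability measure. Moreover, $Q_a=(1-\rho)K_a+\rho K_{1-a}$. So the mechanism can be simulated by applying randomised response and then sampling from $K_{\tilde A}$, and both lower bounds transfer. ∎
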